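# The Tax Burden of Taxing Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much selfish users must pay when taxes on a given subset of edges are chosen to minimize total latency at equilibrium. With linear latencies and all edges taxable, marginal cost pricing collects no more than the total latency. We show that on a subnetwork all optimal taxes may collect exponentially more, even for one commodity and linear latencies.

For single-commodity networks whose latencies are polynomials of fixed degree with non-negative coefficients, we determine the worst-case ratio of necessary revenue to optimal latency, up to a constant factor in the exponent. It is governed by the number $b$ of boundary nodes of the taxable subnetwork, regardless of network size. The ratio is $2^{\Theta(b)}$ for optimal taxes. It is $b^{\Theta(\log 1/\varepsilon)}$ for taxes within a factor $1+\varepsilon$ of optimal, where $2^{-\sqrt b}\le\varepsilon\le10^{-4}$. In single-commodity series-parallel networks, some optimal taxes collect at most the total congestion externality. No other acyclic network guarantees this for all latencies and taxable sets.

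## 1 Introduction

Road pricing saves time by making drivers pay money. In Wardrop's traffic model, infinitely many users choose paths minimizing latency plus tax, and the operator chooses taxes minimizing the total latency. The payments do not enter this objective. When every edge can be taxed, they are at least of the right order of magnitude: for polynomial latencies of degree $p$, marginal cost pricing collects at most $p$ times the total latency.

Hoefer, Olbrich, and Skopalik [13] consider an operator who may tax only a prescribed set of edges, and study the complexity of finding optimal taxes. We ask what these taxes cost the users. A tax on a subnetwork pushes some traffic onto detours. Further taxes may be worthwhile to manage the detours, and they create detours of their own. How far can this escalate?

In Sect. 3 we show that it can escalate exponentially. We construct planar single-commodity networks with linear latencies in which all optimal taxes collect exponentially more than the total latency, and some users travel exponentially longer than the average. Yet with linear latencies, taxes never save more than a quarter of the total latency [20].

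In Sect. 4 we prove a matching upper bound for all single-commodity networks with latencies of bounded elasticity, which includes polynomials of fixed degree. The relevant parameter is the number $b$ of nodes at which taxable and non-taxable edges meet, counting also source and sink. For large $b$ and $0\le\varepsilon\le10^{-4}$, coming within a factor $1+\varepsilon$ of the best attainable latency requires, in the worst case, a revenue of
$$(2b/r)^{\Theta(r)},\qquad r=\min\{b,\ln(1/\varepsilon)\},$$
times that latency. Thus the ratio is bounded if only a constant number of edges are taxable, and also if only a constant number are not. For fixed accuracy it is polynomial in $b$, but the degree grows as the accuracy increases. The main step shows that, in an optimally taxed flow, the cost of long detours decreases geometrically from one latency scale to the next.

In Sect. 5 we show that the guarantee of marginal cost pricing extends to every subnetwork of a single-commodity series-parallel network. Among acyclic networks, this property characterizes the series-parallel ones.

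**Related Work** Hoefer et al. [13] prove NP-hardness for two commodities and give a polynomial-time algorithm for parallel links, both with linear latencies. Harks et al. [12] study parallel links further and test algorithms on general networks. Bonifaci et al. [3] and Jelinek et al. [14] impose upper bounds on the taxes as part of the input.

In transport economics the problem is called second-best pricing. Marchand [17] treats two routes. First-order conditions for general networks appear in [7, 15, 23]. Our Lemma 4 is a condition of this kind, an instance of C-stationarity [21] proved by smoothing as in [10]. We include a proof because we assume neither strictly increasing latencies nor a constraint qualification. Our contribution lies in the global bounds derived from it.

The size of taxes has mostly been studied when all edges are taxable. Dial [8] computes optimal taxes of least revenue. Cole et al. [6] and Fleischer [11] bound the taxes needed for heterogeneous users, and Cole et al. [5] count payments as part of the objective. Roughgarden [18] shows that, for degree $p$, the latencies of the paths used by a social optimum differ by a factor of at most $p+1$. Anjos and Neto [1] bound revenue-maximizing tolls on a subnetwork by the latency of a fully loaded toll-free path. We know of no earlier bound for general networks that compares the revenue of optimal taxes on a subnetwork with the total latency.

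The zigzag within each stage of our lower bound resembles Roughgarden's Braess graphs [19]. Lin et al. [16] obtain an exponential Braess paradox using two commodities and steep non-linear latencies. Lemma 9 is a square-root stability estimate for approximate equilibria. Cheng and Jiang [4] give sharp estimates of this type without taxes.

## 2 Preliminaries

An *instance* consists of a directed graph $G=(V,E)$, one unit of demand from $s$ to $t$, latency functions $\ell_e$, and a set $T\subseteq E$ of *taxable* edges. Let $N=E\setminus T$. We assume that every node and edge lies on an $s$-$t$ walk.

Latency functions are non-negative, non-decreasing and continuously differentiable. They have *elasticity at most* $p\ge1$ if $x\ell_e'(x)\le p\,\ell_e(x)$ for all $x\ge0$. This implies $\ell_e(\lambda x)\le\lambda^p\ell_e(x)$ for $\lambda\ge1$. Polynomials of degree $p$ with non-negative coefficients are examples. Those of degree at most one are called *linear*.

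A *signed flow* is a vector $j\in\mathbb R^E$ with net outflow $1$ at $s$, $-1$ at $t$, and $0$ elsewhere. A *flow* is a non-negative signed flow. It *uses* the edges on which it is positive. For $\pi:V\to\mathbb R$ and an edge or path $Q$ from $u$ to $v$, write $\Delta_Q\pi=\pi(v)-\pi(u)$. Every signed flow satisfies
$$\sum_e j_e\,\Delta_e\pi=\pi(t)-\pi(s).\tag{1}$$
A *tax vector* is a vector $\tau\in\mathbb R_{\ge0}^E$ that vanishes on $N$. We write $x^+=\max\{x,0\}$.

**Definition 1** *A tax vector $\tau$ and a flow $f$ form an* outcome *if there is a* potential *$\pi$ with $\Delta_e\pi\le\ell_e(f_e)+\tau_e$ on all edges and equality on used edges. Its* latency cost *is $C(f)=\sum_ef_e\ell_e(f_e)$, and its* revenue *is $R=\tau\cdot f$.*

This says that $f$ is a Wardrop equilibrium under $\tau$. By (1), every user bears the same latency plus tax, namely $C(f)+R=\pi(t)-\pi(s)$.

We use two classical facts [2]. The pair $(\tau,f)$ is an outcome if and only if $f$ minimizes $\Phi(x)+\tau\cdot x$ over all flows, where $\Phi(x)=\sum_e\int_0^{x_e}\ell_e$. Moreover, $\tau$ determines the edge latencies and hence $C(f)+R$. A used cycle has zero latency and zero tax, so cancelling it changes neither cost nor revenue.

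**Definition 2** *Let $C^*$ be the infimum of the latency cost over all outcomes. An outcome is* $\varepsilon$-optimal *if its latency cost is at most $(1+\varepsilon)C^*$, and* optimal *if this holds with $\varepsilon=0$.*

**Lemma 1** *A flow $f$ belongs to an outcome of revenue at most $R$ if and only if some $\pi$ satisfies*
$$\Delta_e\pi\le\ell_e(f_e)\ \ (e\in N),\qquad \Delta_e\pi\ge\ell_e(f_e)\ \ (e\text{ used}),\qquad \pi(t)-\pi(s)\le C(f)+R .$$
*Optimal outcomes exist, and one of them has least revenue.*

*Proof.* The potential of such an outcome solves the system. Conversely, a solution yields the taxes $\tau_e=(\Delta_e\pi-\ell_e(f_e))^+$.

A solvable system of difference constraints has a solution bounded by the sum of the absolute values of its right-hand sides. Take outcomes with acyclic flows whose costs tend to $C^*$, and such bounded solutions of the first two groups of constraints. A subsequence converges. The limit satisfies these constraints, because an edge used in the limit is eventually used in the sequence. The same argument with the third constraint included gives least revenue. □

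If $C^*=0$, no taxes are needed, so we assume $C^*>0$.

**Definition 3** *The* boundary *$B$ consists of $s$, $t$, and all nodes incident to both $T$ and $N$. The* tax burden *$\beta_p(b,\varepsilon)$ is the supremum of*
$$\inf\{\tau\cdot f/C^*:\ (\tau,f)\text{ is }\varepsilon\text{-optimal}\}$$
*over all instances with $|B|\le b$ and elasticity at most $p$.*

Note that $|B|\le2\min\{|T|,|N|\}+2$.

The restriction to one commodity is necessary. Take a taxable edge $(s,u)$ of latency $0$ and non-taxable edges $(u,t)$ and $(s,t)$ of latencies $x$ and $1$. Add a second commodity of demand $d$ from $s$ to $u$. A tax $\tau\le1$ gives latency cost $1-\tau+\tau^2$, so $C^*=3/4$. Any cost of at most $1-\delta$ requires revenue at least $\delta d$, which is unbounded.

## 3 A Lower Bound for Linear Latency Functions

Our network has a highway of taxable edges, divided into segments. Each highway edge belongs to a small cell that is used best when the edge carries a certain tax. The taxes of a segment add up and push a little flow onto a long detour. The cells of the next segment serve this detour and therefore call for larger taxes. We begin with the inequality that governs one cell.

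**Lemma 2** *Let $\xi,\zeta,\sigma\ge0$, and suppose that $\zeta=0$ or $8+\zeta\le\sigma+\xi$. Then*
$$\xi^2-16\xi+\zeta^2-8\zeta+2\sigma\ \ge\ -74+\tfrac12\big((2-\sigma)^+\big)^2,$$
*with equality for $(\xi,\zeta,\sigma)=(9,3,2)$.*

*Proof.* If $\zeta=0$, the left side is at least $-64$ and the right side at most $-72$. Otherwise, write the left side as
$$-74+(\xi-9)^2+(\zeta-3)^2+2(\sigma+\xi-\zeta-8).$$
The last term is non-negative, and $(\xi-9)-(\zeta-3)\ge2-\sigma$. □

**Theorem 3** *For all integers $n\ge1$ and $g\ge3$ there is a planar acyclic instance with linear latencies and $|V|,|T|,|N|\le33gn$ with the following property. If $\varepsilon\le\frac12\,1600^{-n}$, then every $\varepsilon$-optimal outcome has revenue at least $\frac12g^nC^*$ and uses an edge of latency at least $g^nC^*$.*

*Proof.* Let
$$m=16g,\qquad a_i=g^{i-1},\qquad c_i=(100m)^{-i},\qquad \alpha_i=\frac{3ma_i}{2c_i}.$$
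The highway passes through $s=h_n,h_{n-1},\dots,h_0$. For $1\le i\le n$, *segment* $i$ is a path $h_i=u_{i,0},u_{i,1},\dots,u_{i,m}=h_{i-1}$. There are also nodes $z_{i,l}$ for $1\le l\le m$, and nodes $w_1=t,w_2,\dots,w_{n+1}$. The edges are as follows, where $1\le i\le n$ unless stated otherwise.

| name | edge | latency | taxable |
|---|---|---|---|
| highway | $(u_{i,l-1},u_{i,l})$ | $0$ | yes |
| slow | $(u_{i,l-1},z_{i,l})$ | $a_i(8+x/c_i)$ | no |
| fast | $(u_{i,l},z_{i,l})$ | $a_ix/c_i$ | no |
| exit | $(z_{i,l},w_i)$ | $0$ | yes |
| direct | $(h_{i-1},w_i)$, $1\le i\le n+1$ | $16a_i$ | no |
| return | $(w_{i+1},h_{i-1})$ | $\alpha_ix$ | no |

There are $32gn+n+2$ nodes, $32gn$ taxable edges and $32gn+2n+1$ others. The graph is acyclic. For a planar drawing, place $w_i$ and the $z_{i,l}$ above the highway for odd $i$ and below it for even $i$.

For any flow $f$, let $c_i\xi_{i,l}$ and $c_i\zeta_{i,l}$ be the flows on the fast and slow edges, and let $y_i$ be the flow on return edge $i$. Since $16a_{i+1}=ma_i$, the detour $h_i,w_{i+1},h_{i-1}$ has latency $D_i=ma_i+\alpha_iy_i$. Eliminating the direct edges by flow conservation at the nodes $w_i$ gives
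$$C(f)=16+\sum_{i=1}^n\Big[a_ic_i\sum_{l}\big(\xi_{i,l}^2-16\xi_{i,l}+\zeta_{i,l}^2-8\zeta_{i,l}\big)+y_iD_i\Big].\tag{2}$$
Completing the square, we have
$$y_iD_i=2c_iD_i-\tfrac83ma_ic_i+\alpha_i\big(y_i-\tfrac23c_i\big)^2.\tag{3}$$

*A reference outcome.* Define $f^{\rm ref}$ by $\xi_{i,l}=9$, $\zeta_{i,l}=3$ and $y_i=\frac23c_i$. The exit edges into $w_i$ carry $12mc_i=0.12\,c_{i-1}$ in total, where $c_0=1$. So conservation leaves positive flow on all direct and highway edges.

Let the potential increase by $2a_i$ along each edge of segment $i$, and set
$$\pi(z_{i,l})=\pi(u_{i,l})+9a_i,\qquad \pi(w_i)=\pi(h_{i-1})+16a_i.$$
As $D_i=2ma_i$, the potential difference equals the latency on every edge of $N$. It is non-negative on $T$. By Lemma 1, $f^{\rm ref}$ belongs to an outcome. By (2), $C^*\le C(f^{\rm ref})<16$.

*All highway edges are used.* Let $(\tau,f)$ be $\varepsilon$-optimal with potential $\pi$. Then $C(f)\le17$. Suppose the last edge of segment $i$ is unused. Then all demand crosses a set of $2m$ edges: return edge $i$, and the slow and fast edges of segment $i$ other than the last fast edge. Each has latency at least $100mx$, so $C(f)\ge50$, a contradiction. The interior nodes of a segment have in-degree one, so the whole segment is used.

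*The taxes are large.* Write $a_i\sigma_{i,l}$ for the taxes on segment $i$. Then
$$a_i\sum_l\sigma_{i,l}=\pi(h_{i-1})-\pi(h_i)\le D_i.$$
The equilibrium conditions at $z_{i,l}$ give the hypothesis of Lemma 2. Insert the bound on $D_i$ and Lemma 2 into (2) and (3), and drop the square in (3). Each step is tight for the reference outcome, so
$$C(f)-C(f^{\rm ref})\ \ge\ \tfrac12\sum_ia_ic_i\sum_l\big((2-\sigma_{i,l})^+\big)^2 .$$
If $\sum_l\sigma_{n,l}\le m$, then by convexity the right side is at least $\frac12ma_nc_n=8\cdot1600^{-n}>\varepsilon C^*$. This is impossible, so the taxes on segment $n$ sum to more than $ma_n=16g^n$.

It follows that $C(f)+R>16g^n$, and so $R\ge8g^n$. It also follows that $D_n>ma_n$, so $y_n>0$. Hence the direct edge into $w_{n+1}$ is used, and its latency is $16g^n$. □

## 4 A Matching Upper Bound for Bounded Elasticity

We first show that an optimal outcome comes with a second potential, which measures externalities. Comparing the two potentials shows that little cost lies on long detours. Finally, we remove the taxes that sustain these detours.

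### 4.1 A Second Potential

**Lemma 4** *Let $\tau$ be the tax vector of an optimal outcome. There are an acyclic flow $f$ such that $(\tau,f)$ is optimal, a signed flow $j$, and a function $\psi:V\to\mathbb R$ such that*

- *(i) $\Delta_e\psi=\ell_e'(f_e)\,j_e-\tau_e$ on used edges;*
- *(ii) $j_e\,\Delta_e\psi\ge0$ on unused edges;*
- *(iii) $j_e\ge f_e$ for $e\in T$, with equality if $\tau_e>0$.*

*Proof.* *Smoothing.* Let $(\tau,f^*)$ be optimal, and let $f^\circ$ be a flow that uses every edge. For $0<\eta<1$ put $\tilde f=(1-\eta^2)f^*+\eta^2f^\circ$. For positive arguments define
$$\ell^\eta_e(y)=\ell_e(y)+\eta\big(y-\tilde f_e^2/y\big),\qquad \Gamma(x)=\sum_e\int_{\tilde f_e}^{x_e}\big(y-\tilde f_e^2/y\big)\,dy\ \ge\ \tfrac12\|x-\tilde f\|^2 .$$
For $\sigma\in\mathbb R^E$, the function $\Phi(x)+\sigma\cdot x+\eta\Gamma(x)$ has a positive definite Hessian and tends to infinity as any $x_e$ tends to $0$ or $\infty$. It therefore has a unique minimizer $x(\sigma)$ among positive flows. This minimizer is continuously differentiable in $\sigma$ by the implicit function theorem. For some $\pi$ it satisfies
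$$\ell^\eta_e(x_e)+\sigma_e=\Delta_e\pi\qquad(e\in E).\tag{4}$$
If $\sigma\ge0$, then (4) shows that every directed cycle has an edge with $x_e\le\tilde f_e$. Decomposing $x$ into paths and cycles gives $x_e\le1+\sum_{e'}\tilde f_{e'}$ for all $e$. Hence, uniformly in $\sigma\ge0$,
$$C^\eta(\sigma):=\sum_ex_e(\sigma)\,\ell^\eta_e(x_e(\sigma))=C(x(\sigma))+O(\eta).$$
Comparing $x(\tau)$ with $\tilde f$, and using that $f^*$ minimizes $\Phi(x)+\tau\cdot x$, gives $\eta\Gamma(x(\tau))=O(\eta^2)$. Thus $x(\tau)\to f^*$ and $C^\eta(\tau)\to C^*$.

Now let $\sigma$ minimize $C^\eta(\sigma)+\|\sigma-\tau\|^2$ over tax vectors with $\|\sigma-\tau\|\le1$, and let $x=x(\sigma)$. Along a sequence $\eta\to0$, the pair $(\sigma,x)$ converges to some $(\bar\sigma,\bar f)$. We have $\Gamma\ge0$, and $\eta\Gamma(y)\to0$ for each fixed positive flow $y$. As positive flows are dense, $\bar f$ minimizes $\Phi(y)+\bar\sigma\cdot y$. So $(\bar\sigma,\bar f)$ is an outcome with $C(\bar f)+\|\bar\sigma-\tau\|^2\le C^*$. It is therefore optimal, and $\bar\sigma=\tau$.

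*Differentiating.* Put $d_e=(\ell_e^\eta)'(x_e)>0$. Let $j$ be the signed flow minimizing $\sum_e(\frac12d_ej_e^2-\sigma_ej_e)$. Then there is $\psi$ with $\psi(s)=0$ and
$$\Delta_e\psi=d_ej_e-\sigma_e\qquad(e\in E).\tag{5}$$
Let $\dot x$ be the derivative of $x(\sigma)$ in a direction $\dot\sigma$. Both $\dot x$ and $x-j$ are circulations. By (4), $d_e\dot x_e+\dot\sigma_e$ is a potential difference. Using (4), (5) and this fact in turn, the derivative of $C^\eta$ is
$$\sum_e\big(\ell_e^\eta(x_e)+d_ex_e\big)\dot x_e=\sum_e(d_ex_e-\sigma_e)\dot x_e=\sum_ed_e(x_e-j_e)\dot x_e=\dot\sigma\cdot(j-x).$$
For small $\eta$, the choice of $\sigma$ thus gives
$$j_e-x_e+2(\sigma_e-\tau_e)\ge0\quad(e\in T),\qquad\text{with equality if }\sigma_e>0.\tag{6}$$

*Passing to the limit.* By (6), $j$ is bounded on the edges with $\sigma_e>0$. On the other edges, (5) shows that $j$ runs strictly upward in $\psi$. There it is acyclic with bounded supplies, and hence bounded too. Pass to a subsequence on which $j$ converges, and denote the limit by $\bar j$. On edges used by $\bar f$ we have $\Delta_e\psi\to\ell'_e(\bar f_e)\bar j_e-\tau_e$.

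Obtain $f$ from $\bar f$ by cancelling cycles. On a cancelled cycle, $\tau_e=0$ and $\ell_e=\ell_e'=0$ on $[0,\bar f_e]$. So the limits of $\Delta_e\psi$ satisfy (i), and (6) gives (iii).

The values of $\psi$ converge at all nodes on used paths. Clip $\psi$ to a fixed interval containing these values, and pass to a subsequence on which it converges everywhere. Clipping neither increases differences nor reverses their signs. For (ii), let $f_e=0$. If $\bar f_e>0$, then $\Delta_e\psi\to0$. If $\bar f_e=0$ and $\sigma_e>0$ infinitely often, then $\bar j_e=0$ by (6). Otherwise $j_e\Delta_e\psi\ge0$ eventually, by (5). □

For such $(\tau,f)$, $j$ and $\psi$, let $\pi$ be a potential of the outcome. Until the end of Lemma 8 we abbreviate $\ell_e(f_e)$ and $\ell'_e(f_e)$ by $\ell_e$ and $\ell_e'$. The *total externality* is
$$X(f)=\sum_ef_e^2\ell'_e.$$
This is what marginal cost pricing would charge for $f$. Elasticity at most $p$ gives $X(f)\le pC(f)$.

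**Lemma 5** *We have $\sum_e\ell_e'f_e|j_e|\le X(f)$.*

*Proof.* By (1), $\sum_e(f_e-j_e)\Delta_e\psi=0$. Unused edges contribute at most zero by (ii), and $\tau_e(f_e-j_e)=0$ by (iii). So (i) gives $\sum\ell'_ej_e^2\le\sum\ell_e'f_e|j_e|$, with sums over used edges. Combine this with $2f_e|j_e|\le f_e^2+j_e^2$. □

### 4.2 The Cost of Long Detours

For the rest of Sect. 4, assume elasticity at most $p$ and $|B|\le b$. Put $\mu=\pi+\psi$. On used edges, $\Delta_e\mu=\ell_e+\ell_e'j_e$. In particular,
$$\Delta_e\mu\ge\ell_e\ge0\qquad\text{on used taxable edges.}\tag{7}$$

Decompose $f$ into paths and cut each path at its boundary nodes. We call the pieces *legs*. A leg $Q$ inherits the flow $x_Q$ of its path, so $f_e=\sum_{Q\ni e}x_Q$. Each leg lies entirely in $T$ or entirely in $N$. Let $M_Q$ be its latency, and define its *size* as
$$S_Q=M_Q+|\Delta_Q\mu-M_Q|.$$
Then $S_Q=\Delta_Q\mu$ for legs in $T$, and $S_Q=M_Q+|\Delta_Q\psi|$ for legs in $N$. By Lemma 5,
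$$|\mu(t)-\mu(s)|\le\sum_Qx_QS_Q\le(p+1)C^*=:\theta_0.\tag{8}$$
Our aim is to bound the tail
$$A(\theta)=\sum_{Q:\,S_Q>\theta}x_QS_Q.$$

A *gap* of a function on $V$ is an interval between two consecutive values that it takes on $B$. Together, $\mu$ and $\psi$ have fewer than $2b$ gaps. Let $W(\theta)$ be the sum of the lengths of those that have length at most $\theta$.

**Lemma 6** *If $\theta\ge\theta_0$ and $\theta'\ge\max\{\theta,8pW(\theta)\}$, then $A(\theta')\le\frac{8p}{8p+1}A(\theta)$.*

*Proof.* Write $W=W(\theta)$. Let $\bar\mu=\chi\circ\mu$, where $\chi$ is continuous and has slope $1$ on the gaps of $\mu$ longer than $\theta$ and slope $0$ elsewhere. Define $\bar\psi$ from $\psi$ in the same way. Every leg satisfies
$$|\Delta_Q\mu-\Delta_Q\bar\mu|+|\Delta_Q\psi-\Delta_Q\bar\psi|\le W.\tag{9}$$
By (8), $\bar\mu(t)=\bar\mu(s)$, and so
$$\sum_Qx_Q\,\Delta_Q\bar\mu=0.\tag{10}$$

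Next, consider the identity $\sum_e(f_e-j_e)\Delta_e\bar\psi=0$. If $e\in T$ and $j_e\ne f_e$, then $j_e>f_e$ and $\tau_e=0$, so $\Delta_e\psi\ge0$ by Lemma 4. Thus taxable edges contribute at most zero. For $e\in N$, Lemma 4 gives $j_e\Delta_e\bar\psi\ge0$. If $e\in N$ is used, then also
$$f_e(\Delta_e\bar\psi)^2\le f_e\,\Delta_e\psi\,\Delta_e\bar\psi=f_e\ell_e'\,j_e\Delta_e\bar\psi\le p\,\ell_e\,j_e\Delta_e\bar\psi.$$
In particular, $\Delta_e\bar\psi=0$ if $\ell_e=0$, and we read $0/0$ as $0$. Summing, and applying Cauchy–Schwarz along each leg, we obtain
$$\sum_{Q\subseteq N}x_Q\Delta_Q\bar\psi\ \ge\ \sum_{e\in N}j_e\Delta_e\bar\psi\ \ge\sum_{e\in N\text{ used}}f_e\frac{(\Delta_e\bar\psi)^2}{p\,\ell_e}\ \ge\ \sum_{Q\subseteq N}x_Q\frac{(\Delta_Q\bar\psi)^2}{pM_Q}.\tag{11}$$

Define
$$Z_Q=\begin{cases}\Delta_Q\bar\mu&\text{if }Q\subseteq T,\\ \Delta_Q\bar\mu-\Delta_Q\bar\psi+(\Delta_Q\bar\psi)^2/(pM_Q)&\text{if }Q\subseteq N.\end{cases}$$
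By (10) and (11), $\sum_Qx_QZ_Q\le0$. We bound the terms from below in three ways.

First, if $S_Q\le\theta$, the differences appearing in $Z_Q$ span no gap longer than $\theta$, so $Z_Q=0$. Second, $Z_Q\ge-2S_Q$ for every leg. Third,
$$Z_Q\ge\frac{S_Q}{2p}-2W.$$
For $Q\subseteq T$ this follows from (9). For $Q\subseteq N$, (9) gives $\Delta_Q\bar\mu-\Delta_Q\bar\psi\ge M_Q-W$, and
$$M_Q+\frac{(\Delta_Q\bar\psi)^2}{pM_Q}\ge\frac{\max\{M_Q,\,2|\Delta_Q\bar\psi|\}}p\ge\frac{M_Q+|\Delta_Q\bar\psi|}{2p}\ge\frac{S_Q-W}{2p}.$$

For $S_Q>\theta'$, the third bound is at least $S_Q/(4p)$. Altogether,
$$0\ge\frac{A(\theta')}{4p}-2\big(A(\theta)-A(\theta')\big),$$
which is the claim. □

**Lemma 7** *For every integer $k\ge1$ there is a threshold $\theta_k$ with*
$$\theta_0\le\theta_k\le\Big(1+\frac{16pb}k\Big)^k\theta_0\qquad\text{and}\qquad A(\theta_k)\le\Big(\frac{8p}{8p+1}\Big)^k\theta_0.$$
*Moreover, $A(\theta_{2b})=0$.*

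*Proof.* Let $\theta_{i+1}=\theta_0+8pW(\theta_i)$. This sequence is non-decreasing, so (8) and Lemma 6 give the bound on $A(\theta_k)$.

Let $n_0$ count the gaps of $\mu$ and $\psi$ of length at most $\theta_0$. For $i\ge1$, let $n_i$ count those with length in $(\theta_{i-1},\theta_i]$. Then $\theta_{i+1}\le(1+8pn_i)\theta_i$ and $\sum_in_i<2b$. The inequality of arithmetic and geometric means gives the bound on $\theta_k$.

Finally, $n_i=0$ for some $i<2b$. Then $\theta_{i+1}=\theta_i$, and Lemma 6 forces $A(\theta_i)=0$. □

### 4.3 Lowering the Taxes

We now compress the potential $\pi$. This disturbs the equilibrium conditions only on large legs.

**Lemma 8** *For every $\theta>0$ there are a tax vector $\hat\tau$ and a function $\hat\pi$ such that the slacks $\delta_e=\ell_e+\hat\tau_e-\Delta_e\hat\pi$ are non-negative, $\delta\cdot f\le A(\theta)$, and $\hat\tau\cdot f\le b^2\theta$.*

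*Proof.* Call a leg *short* if $S_Q\le\theta$. Put $\lambda_e=\ell_e$ if $e$ lies on a short leg, and $\lambda_e=0$ otherwise.

Let $\varphi$ be continuous with slope $1$, except that it increases linearly by exactly $b\theta$ across each gap of $\pi$ longer than $b\theta$. For $u,v\in B$ with $\pi(u)\le\pi(v)$,
$$\min\{\pi(v)-\pi(u),\,b\theta\}\le\varphi(\pi(v))-\varphi(\pi(u))\le b^2\theta.\tag{12}$$

Call a node *inner* if it is outside $B$ and incident only to taxable edges. At all other nodes set $\hat\pi=\varphi\circ\pi$. At an inner node $v$ on a used edge, let $\hat\pi(v)$ be the maximum of $\hat\pi(u)+\lambda(P)$ over all paths $P$ of used edges that lead from some $u\in B$ to $v$ through inner nodes. At the remaining inner nodes set $\hat\pi=0$.

We claim that $\Delta_e\hat\pi\ge\lambda_e$ on every used edge.

- If $e\in N$, then $\Delta_e\pi=\ell_e\ge0$. The function $\varphi$ is increasing, and it has slope $1$ between the potentials of the ends of a short leg in $N$. The claim follows.
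- If $e\in T$ has an inner head, the claim holds by definition.
- Otherwise $e\in T$ has its head $v$ in $B$. It suffices to show $\lambda(P)\le\hat\pi(v)-\hat\pi(u)$ for each path $P$ of used taxable edges from $u\in B$ to $v$. Certainly $\lambda(P)\le\pi(v)-\pi(u)$. By (7), the edges $e'$ of $P$ span non-overlapping intervals of $\mu$-values, of lengths at least $\lambda_{e'}$. If $e'$ lies on a short leg starting at $u'\in B$, its interval lies in $[\mu(u'),\mu(u')+\theta]$. Hence $\lambda(P)\le b\theta$, and (12) applies.

Since $\varphi$ is increasing and $1$-Lipschitz, $\Delta_e\hat\pi\le\ell_e$ on $N$. So $\hat\tau_e=(\Delta_e\hat\pi-\ell_e)^+$ is a tax vector, with slacks $\delta_e=(\ell_e-\Delta_e\hat\pi)^+$. By the claim,
$$\delta\cdot f\le\sum_ef_e(\ell_e-\lambda_e)\le\min\{A(\theta),C^*\}.$$
By (1) and (12), $\hat\tau\cdot f=\hat\pi(t)-\hat\pi(s)+\delta\cdot f-C^*\le b^2\theta$. □

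It remains to turn this approximate equilibrium into an exact one.

**Lemma 9** *Let $\hat\tau$ and $\delta$ be as in Lemma 8, let $\gamma>0$, and put $K=(1+\gamma)^pC^*+\delta\cdot f/\gamma$. There is an outcome with latency cost at most $K$ and revenue at most $K+\hat\tau\cdot f$.*

*Proof.* Let $f'$ minimize $\Phi(x)+\sum_e\hat\tau_e(x_e-f_e)^+$ over all flows. The minimum exists, since cancelling cycles does not increase this function. By convexity, the second term has a subgradient $\tau'$ at $f'$ such that $(\tau',f')$ is an outcome. It satisfies $0\le\tau'\le\hat\tau$ and $\tau'_e(f'_e-f_e)=\hat\tau_e(f'_e-f_e)^+$.

Write $\ell(x)$ for the vector of edge latencies under $x$. The equilibrium inequality $(\ell(f')+\tau')\cdot(f'-f)\le0$ yields
$$C(f')\le\ell(f')\cdot f,\qquad \tau'\cdot f'\le\ell(f')\cdot f+\hat\tau\cdot f.$$
Together with (1), it also yields
$$(\ell(f')-\ell(f))\cdot(f'-f)\le(\ell(f)+\hat\tau)\cdot(f-f')=\delta\cdot(f-f')\le\delta\cdot f.$$
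Every edge satisfies
$$f_e\ell_e(f_e')\le(1+\gamma)^pf_e\ell_e(f_e)+\tfrac1\gamma\big(\ell_e(f'_e)-\ell_e(f_e)\big)(f'_e-f_e).$$
Indeed, if $f'_e\le(1+\gamma)f_e$ this follows from the elasticity bound, and otherwise $f_e\le(f_e'-f_e)/\gamma$. Summing gives $\ell(f')\cdot f\le K$. □

**Theorem 10** *Consider a single-commodity instance with elasticity at most $p$ and at most $b$ boundary nodes.*

*(a) Some optimal outcome has revenue at most $(p+1)\,b^2(1+8p)^{2b}\,C^*$.*

*(b) For $0<\varepsilon\le1$ and $k=\lceil(8p+1)\ln(8p(p+1)/\varepsilon^2)\rceil$, some $\varepsilon$-optimal outcome has revenue at most $2(p+1)\,b^2(1+16pb/k)^k\,C^*$.*

*Proof.* For (a), apply Lemma 8 with $\theta=\theta_{2b}$. Then $\delta\cdot f=0$, so $(\hat\tau,f)$ is an outcome. Lemma 7 bounds its revenue.

For (b), apply Lemma 8 with $\theta=\theta_k$. Lemma 7 gives $\delta\cdot f\le\varepsilon^2C^*/(8p)$. In Lemma 9 take $\gamma=\varepsilon/(4p)$. Then
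$$K\le(e^{\varepsilon/4}+\varepsilon/2)C^*\le(1+\varepsilon)C^*,$$
and the revenue is at most $2C^*+b^2\theta_k\le2b^2\theta_k$. □

Together with Sect. 3, this gives our main result. We read $\ln(1/0)$ as $\infty$.

**Theorem 11** *Fix $p\ge1$. For $b\ge132$, $0\le\varepsilon\le10^{-4}$ and $r=\min\{b,\ln(1/\varepsilon)\}$,*
$$\beta_p(b,\varepsilon)=(2b/r)^{\Theta(r)},$$
*where the implied constants depend only on $p$. The same holds if $b$ bounds the number of taxable edges, or the number of non-taxable edges, instead of the size of the boundary.*

*Proof.* If $r=b$, the upper bound is Theorem 10(a). Otherwise use Theorem 10(b), noting that $r\le k=O(r)$ and $b\le(1+b/r)^r\le(2b/r)^r$.

For the lower bound, apply Theorem 3 with
$$n=\min\big\{\lfloor b/132\rfloor,\ \lfloor\tfrac19\ln(1/\varepsilon)\rfloor\big\}\ge1,\qquad g=\lfloor b/(33n)\rfloor\ge4.$$
Its hypothesis holds because $\varepsilon\le e^{-9n}\le\frac12\,1600^{-n}$. We have $r/264\le n\le r$ and $2b/r\le66(g+1)\le g^5$. The burden is therefore at least $\frac12g^n\ge g^{n/2}\ge(2b/r)^{r/2640}$.

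The last statement follows from the size bounds in Theorem 3 and from $|B|\le2\min\{|T|,|N|\}+2$. □

## 5 Series-Parallel Networks

A network is *series-parallel* if it arises from single edges by series and parallel composition. Induction on the composition shows that every simple $s$-$t$ path in the underlying undirected graph traverses all its edges forward. The next theorem needs no bound on the elasticity.

**Theorem 12** *In a single-commodity series-parallel network, for every set of taxable edges, some optimal outcome $(\tau,f)$ has revenue at most $X(f)$. If the elasticity is at most $p$, its revenue is at most $pC^*$, and every used path has latency at most $(p+1)C^*$.*

*Proof.* Apply Lemma 4 to the taxes of an optimal outcome of least revenue. Since $\tau$ determines $C(f)+R$, the resulting outcome $(\tau,f)$ has least revenue as well. By Lemma 4(i), (1) and Lemma 5,
$$R=\sum_e\ell'_e(f_e)f_ej_e-\big(\psi(t)-\psi(s)\big)\le X(f)-\big(\psi(t)-\psi(s)\big).$$
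It remains to prove $\psi(t)\ge\psi(s)$.

We first find a used $s$-$t$ path without taxes. Let $U$ be the set of nodes reachable from $s$ by moving forward along used edges with $\tau_e=0$ and backward along arbitrary edges. No edge enters $U$, and every used edge leaving $U$ has a positive tax. If $t\notin U$, lowering $\pi$ slightly outside $U$ preserves the constraints of Lemma 1 and reduces the revenue. So $t\in U$. A simple path witnessing this has only forward edges. Call it $P$.

Suppose that $\psi(t)<\psi(s)$. Ignoring directions, let $U_s$ be the component of $s$ in the subgraph induced by $\{v:\psi(v)\ge\psi(s)\}$. Let $U_t$ be the component of $t$ in $G-U_s$. An edge with exactly one end in $U_t$ has its other end in $U_s$. It lies on a simple undirected $s$-$t$ path that crosses it from $U_s$ to $U_t$, so it is directed into $U_t$. By the choice of $U_s$, it has $\Delta_e\psi<0$.

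By Lemma 4, each such edge has $j_e\le f_e$, strictly so if it is used and $\tau_e=0$. The path $P$ contains one of the latter kind. But $j$ and $f$ both send one unit into $U_t$, a contradiction.

The remaining claims follow from $X(f)\le pC^*$ and the fact that every used path has latency at most $C^*+R$. □

**Theorem 13** *Every acyclic single-commodity network that is not series-parallel admits linear latencies and two taxable edges for which every optimal outcome $(\tau,f)$ has revenue greater than $C^*\ge X(f)$.*

*Proof.* Such a network contains a subdivision of the graph with edges $(s',u)$, $(s',v)$, $(u,v)$, $(u,t')$, $(v,t')$ [9, 22]. Add a path from $s$ to $s'$ and one from $t'$ to $t$. By acyclicity, they are disjoint and meet the subdivision only in $s'$ and $t'$.

Represent each of the five edges by one edge of its subdivided path. Give $(u,v)$ latency $x$, and give $(s',v)$ and $(u,t')$ latency $\frac32+x$. All other edges of this subgraph have latency $0$, and edges outside it have latency $3$. The taxable edges are $(s',u)$ and $(v,t')$.

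Send $\frac56$ through $(u,v)$ and $\frac1{12}$ along each of the other two routes of the subgraph. All three routes then have marginal cost $\frac53<3$. By strict convexity of the cost on the three congestible edges, this is the unique flow of least latency cost, which is $\frac{23}{24}$. A tax of $\frac34$ on both taxable edges induces it, so every optimal outcome has this flow.

The non-taxable edges force $\pi(t)-\pi(s)=\frac{19}{12}-\frac56+\frac{19}{12}=\frac73$. Hence the revenue is $\frac{33}{24}>\frac{23}{24}$. □
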